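# A Short Proof of the Benefit of SignGD: Two Linear Constraints Under Heavy-Tailed Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadav, Xie, Wang and Li separate gradient descent (GD) from sign gradient descent (SignGD) on the softmax unigram model with Zipfian data. Their lower bound for GD follows pairs of rare tokens through training. We show that the trajectory does not need to be followed. Every GD iterate has logits that sum to zero and are capped on the tail, and a three-step calculation shows that any such vector has large loss. This recovers their lower bound in full, removes its restriction on the step size, and squares its logarithmic factor. A direct proof of their SignGD rate, with the same constant, completes a self-contained proof of the separation.

## 1 Introduction

Adam and sign-based optimizers train language models much faster than GD, and Kunstner et al. (2024) trace much of this gap to the large number of rare tokens. Yadav et al. (2025) turn that explanation into a theorem for a softmax fitted to Zipf's law on $d$ tokens. To reach a small fixed accuracy $\epsilon$, GD with step size $\eta<d/2$ needs $\Omega_\epsilon(\eta^{-1}d^{1-A\epsilon}\log d)$ iterations (their Theorem 4.2). SignGD needs only a number polylogarithmic in $d$ (their Corollary 4.6).

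The lower bound is the harder half of this separation. Its proof controls the logit gap of each tail pair $(i,2i)$ by a two-sided induction over time, which uses $\eta<d/2$ to prevent overshooting. It then converts gaps into loss through a Taylor estimate for the binary KL divergence, the KL chain rule, and a harmonic sum over odd indices. This suggests a question:

> *How much do we need to know about the dynamics of GD to prove that it is slow?*

Two linear constraints on the last iterate are enough, and both can be read off the update rule. Our contributions are as follows.

1. In Section 4.1, we derive the GD lower bound from one inequality about the loss (Lemma 4.1). The proof uses no induction over time, pairing of tokens, chain rule, or stability condition.
2. In Section 4.2, we complete the separation with a shortened form of the SignGD argument of Yadav et al.
3. In Sections 4.3 and 5, we record two by-products. The new bound is sharp up to constants for $\eta\le2$, and it also holds for mini-batch SGD.

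The whole proof of the separation is in Appendices A and B. It invokes no result of Yadav et al.

## 2 Related Work

**The original separation.** The model and the theorem are due to Yadav et al. (2025), and several of our ingredients appear there. The two constraints occur inside the proof of their Lemma D.1, where they bound the probability of a pair within the induction. The decomposition (1) below appears in their Section 3.2 as a way to plot progress by token. Our observation is that the constraints alone force the loss to be large. For SignGD, the plan of bounding the range of the residuals and then running a descent recursion is theirs, and we only shorten it.

**Zipfian bigram models.** Kunstner and Bach (2025) derive scaling laws for both methods under the square loss. Benhaim et al. (2026) treat cross-entropy by comparing GD, at a specified step size, with gradient flow and then with a decoupled flow. Their Proposition 3.6 already exhibits a squared-logarithm profile in the limit $d\to\infty$. Their error terms are $O(\log\log d/\log d)$ relative to an initial loss of order $\log d$, so these asymptotics do not yield the lower bound over its full range of horizons and step sizes. Their rate for sign descent assumes a random model for the residuals.

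**Standard tools.** Conservation of the sum of the logits is a known consequence of the shift symmetry of the softmax (Kunin et al., 2021; see also Kar, 2026). Our descent inequality is Hoeffding's lemma (Hoeffding, 1963), whose proof we include. The GD upper bound uses the usual telescoping argument for smooth convex functions, as in Beck and Teboulle (2009).

## 3 The Softmax Unigram Model: From Logits to Residuals

Fix $d\ge2$ and let $H=\sum_{k=1}^d 1/k$, so that $\log d\le H\le1+\log d$. The Zipfian target is $p_k=1/(kH)$, and the objective is

$$
\boxed{f(\theta)=\mathrm{KL}(p\,\|\,q),\qquad q_k=\operatorname{softmax}(\theta)_k=\frac{e^{\theta_k}}{\sum_j e^{\theta_j}}.}
$$

The function $f$ is convex, its minimum value is $0$, and its gradient is $q-p$. Both algorithms start at $\theta_0=0$. With $q_t=\operatorname{softmax}(\theta_t)$ and $\operatorname{sign}(0)=0$, they are

$$
\text{GD: }\ \theta_{t+1}=\theta_t-\eta(q_t-p),
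\qquad
\text{SignGD: }\ \theta_{t+1}=\theta_t-\eta\operatorname{sign}(q_t-p).
$$

Both proofs use the *residuals*

$$
r_k=\log(q_k/p_k)=\theta_k+\log k+(\text{a term independent of }k).
$$

Since $\sum_k p_ke^{r_k}=\sum_kp_k=1$ and $f=-\sum_kp_kr_k$, we have

$$
Hf(\theta)=\sum_{k=1}^d\frac{\varphi(r_k)}{k},\qquad \varphi(x)=e^x-1-x. \tag{1}
$$

The function $\varphi$ is convex. It satisfies $\varphi(x)\ge\max\{0,-1-x\}$ for all $x$, and $\varphi(x)\ge x^2/2$ for $x\ge0$.

## 4 Deterministic Analysis

### 4.1 Failure of GD: Two Linear Constraints

After $T$ steps, GD is at $\theta_T=\eta\sum_{t<T}(p-q_t)$. Each $q_t$ is a probability vector, so

$$
\sum_{k=1}^d\theta_{T,k}=0
\qquad\text{and}\qquad
\theta_{T,k}\le\eta Tp_k\le\frac{\tau}{k},
\qquad\text{where }\tau=\frac{\eta T}{\log d}. \tag{2}
$$

The lower bound uses nothing else about GD.

**Lemma 4.1 (Capped logits have large loss).** *Let $M\ge1$ be an integer. If $\theta\in\mathbb R^d$ satisfies $\sum_k\theta_k=0$ and $\theta_k\le1$ for all $k\ge M$, then*

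$$
\log(d/M)\le3+\sqrt{8Hf(\theta)}.
$$

The proof is in Appendix A.1. The idea is to compare each residual with the *unweighted* average of all residuals. That average cannot be large unless the loss is large, because every weight in (1) is at least $1/d$. The constraints place $r_k$ at least $\log(d/k)-2$ below the average for each $k\ge M$. Many tokens are therefore underestimated, and (1) adds up their cost.

By (2), the lemma applies to $\theta_T$ with $M=\lfloor\tau\rfloor+1\le1+\tau$. This proves the following theorem.

**Theorem 4.2 (GD lower bound for every step size).** *For all $d\ge2$, $\eta>0$ and $T\ge0$, GD satisfies*

$$
\log\frac{d}{1+\tau}\le3+\sqrt{8Hf(\theta_T)}. \tag{3}
$$

Rearranging gives both assertions of Theorem 4.2 of Yadav et al. In their notation, the constants are $c=1/4$, $C=e^{12}$, $A=1$, $\epsilon_0=1/2$, $c_\epsilon=e^{-7}$ and $d_\epsilon=e^{14}$.

**Corollary 4.3 (The lower bound in its original form).** *Let $d\ge e^{14}$ and run GD with any $\eta>0$.*

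*(i) If $e^{12}\log d\le\eta T\le e^{-12}d\log d$, then*

$$
f(\theta_T)\ge\frac{1}{4\log d}\log\frac{d\log d}{\eta T}.
$$

*(ii) If $0<\epsilon<1/2$ and $f(\theta_T)\le\epsilon$, then*

$$
T\ge\frac{e^{-7}}{\eta}\,d^{1-\epsilon}\log d.
$$

The arithmetic is in Appendix A.2. Inequality (3) says more than (ii). For every fixed $\epsilon>0$, reaching loss $\epsilon$ requires

$$
\eta T\ge\bigl(d\,e^{-3-\sqrt{8\epsilon H}}-1\bigr)\log d=d^{1-o(1)}.
$$

### 4.2 Success of SignGD: Residual Gaps Stay Bounded

**Theorem 4.4 (SignGD upper bound; Yadav et al., Corollary 4.6).** *For $T\ge3$ and $\eta=\frac{\log d\,\log T}{2T}$, SignGD satisfies*

$$
f(\theta_T)\le\frac{(\log d)^2\log T}{4T}.
$$

The proof is in Appendix B. Because the sign function is monotone, no two residuals ever differ by more than $\log d$. This bounds the loss by a multiple of $\|q-p\|_1$, which is the first-order gain of a sign step.

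Thus SignGD reaches accuracy $\epsilon$ in $\widetilde O((\log d)^2/\epsilon)$ iterations. Together with Corollary 4.3, this is the separation of Yadav et al.

### 4.3 Sharpness of the GD Bound

The next result is not needed for the separation. It shows that keeping only the constraints (2) loses just a constant factor.

**Proposition 4.5 (GD upper bounds).** *For $0<\eta\le2$ and $T\ge1$, GD satisfies $f(\theta_T)\le d/(2\eta T)$. If also $1\le\tau\le d$, then*

$$
f(\theta_T)\le\frac{2\,(1+\log(d/\tau))^2}{\log d}.
$$

The proof is in Appendix C. At $\eta=2$, the first bound is Theorem 4.1 of Yadav et al. The second bound and (3) give $f(\theta_T)=\Theta\bigl(\log^2(d/\tau)/\log d\bigr)$ for $\eta\le2$, throughout the range of Corollary 4.3(i).

## 5 Stochastic Analysis

Linear constraints are preserved by expectation, so the lower bound extends to mini-batch SGD. Its update is $\theta_{t+1}=\theta_t-\eta_t(q_t-\hat p_t)$, where $\hat p_t$ is the empirical distribution of a batch drawn from $p$.

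**Corollary 5.1 (SGD lower bound).** *Start SGD at $\theta_0=0$, with any deterministic batch sizes and step sizes $\eta_t\ge0$. Then (3) holds with $\tau=\sum_{t<T}\eta_t/\log d$ and with $\mathbb E f(\theta_T)$ in place of $f(\theta_T)$.*

*Proof.* The vector $\mathbb E\theta_T=\sum_{t<T}\eta_t(p-\mathbb Eq_t)$ sums to zero, and its $k$-th coordinate is at most $\tau/k$. Apply Lemma 4.1 to it and use $f(\mathbb E\theta_T)\le\mathbb Ef(\theta_T)$. ∎

## 6 Conclusion and Future Direction

GD is slow on this model because its iterates lie in a polyhedron that contains no good solution until $\eta T$ is nearly linear in $d$. The argument sees only the sum of the step sizes. For normalized GD that sum depends on the gradient norms along the trajectory, so our proof does not settle the lower bound for that method, which Yadav et al. leave open.

## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.
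- A. Benhaim, F. Bach, and F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. *NeurIPS*, 2025.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. *NeurIPS*, 2024.
- R. Yadav, S. Xie, T. Wang, and Z. Li. Provable benefit of SignGD: A minimal model under heavy-tailed class imbalance. arXiv:2512.00763, 2025.

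## Appendix A: Proof of the GD Lower Bound

### A.1 Proof of Lemma 4.1

Let $a=\sqrt{2Hf(\theta)}$ and $\bar r=\frac1d\sum_kr_k$.

*Step 1: the average residual is at most $a$.* By (1), the inequality $1/k\ge1/d$, and Jensen's inequality,

$$
\frac{a^2}{2}\ge\frac1d\sum_{k=1}^d\varphi(r_k)\ge\varphi(\bar r).
$$

Since $\varphi(x)\ge x^2/2$ for $x\ge0$, it follows that $\bar r\le a$.

*Step 2: the tail residuals are small.* We have $\sum_k\theta_k=0$ and $d!\ge(d/e)^d$. Hence, for $M\le k\le d$,

$$
r_k=\bar r+\theta_k+\log k-\frac{\log d!}{d}\le a+2-\log\frac dk .
$$

Set $b=de^{-3-a}$ and $\log_+=\max\{\log,0\}$. Then $\varphi(r_k)\ge\max\{0,-1-r_k\}\ge\log_+(b/k)$.

*Step 3: sum over the tail.* The function $x\mapsto\log_+(b/x)/x$ is nonincreasing and vanishes for $x\ge d$. So (1) gives

$$
\frac{a^2}{2}\ge\sum_{M\le k\le d}\frac{\log_+(b/k)}{k}\ge\int_M^\infty\frac{\log_+(b/x)}{x}\,dx=\frac12\log_+^2\frac bM .
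$$

Therefore $a\ge\log(b/M)=\log(d/M)-3-a$. This is the claim, since $2a=\sqrt{8Hf(\theta)}$. ∎

### A.2 Proof of Corollary 4.3

Since $\sqrt{8x}\le2+x$ for $x\ge0$, inequality (3) gives

$$
\log\frac d{1+\tau}\le5+Hf(\theta_T). \tag{4}
$$

(i) Here $\tau\ge1$ and $L:=\log(d/\tau)\ge12$. The left side of (4) is at least $L-1$, so $Hf(\theta_T)\ge L-6\ge L/2$. Now use $H\le2\log d$.

(ii) Here $Hf(\theta_T)\le1+\epsilon\log d$, so (4) gives $1+\tau\ge e^{-6}d^{1-\epsilon}$. Also $d^{1-\epsilon}\ge e^7$. Hence $\tau\ge(e^{-6}-e^{-7})d^{1-\epsilon}\ge e^{-7}d^{1-\epsilon}$. ∎

## Appendix B: Proof of the SignGD Upper Bound

Write $\operatorname{span}(v)=\max_kv_k-\min_kv_k$. For all $\theta,v\in\mathbb R^d$,

$$
f(\theta+v)-f(\theta)=\log\sum_kq_ke^{v_k}-\langle p,v\rangle\le\langle q-p,v\rangle+\frac{\operatorname{span}(v)^2}{8}. \tag{5}
$$

The inequality is Hoeffding's lemma. Indeed, $\lambda\mapsto\log\sum_kq_ke^{\lambda v_k}$ has value $0$ and slope $\langle q,v\rangle$ at $\lambda=0$. Its second derivative is the variance of a distribution supported on the numbers $v_k$, so it is at most $\operatorname{span}(v)^2/4$.

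**Proof of Theorem 4.4.** Let $R=\frac12\log d$, so that $\eta=R\log T/T\le R$. At any iterate, write $\sigma=\operatorname{sign}(q-p)=\operatorname{sign}(r)$.

*Step 1: every iterate has $\operatorname{span}(r)\le2R$.* Initially $r_i-r_j=\log(i/j)$, so the bound holds. Suppose it holds at the current iterate, and let $r_i\ge r_j$. The next gap is $(r_i-r_j)-\eta(\sigma_i-\sigma_j)$. This is a difference of two numbers in $[0,2R]$, so its absolute value is at most $2R$.

*Step 2: the gradient controls the loss.* The vector $q-p$ sums to zero, so we may shift $r$ into $[-R,R]^d$ without changing $\langle q-p,r\rangle$. Thus

$$
f(\theta)\le\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\langle q-p,r\rangle\le R\|q-p\|_1 .
$$

*Step 3: descent.* Taking $v=-\eta\sigma$ in (5) gives

$$
f(\theta_{t+1})\le f(\theta_t)-\eta\|q_t-p\|_1+\frac{\eta^2}2\le\Bigl(1-\frac\eta R\Bigr)f(\theta_t)+\frac{\eta^2}2 .
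$$

Taking $\theta=\log p$ and $v=-\log p$ in (5) gives $f(0)\le R^2/2$. Therefore, for $T\ge3$,

$$
f(\theta_T)\le e^{-\eta T/R}\,\frac{R^2}2+\frac{\eta R}2=\frac{R^2(1+\log T)}{2T}\le\frac{(\log d)^2\log T}{4T}.\qquad∎
$$

## Appendix C: Proof of Proposition 4.5

Let $g=q_t-p$. Since $\operatorname{span}(g)^2\le2\|g\|_2^2$ and $\eta\le2$, inequality (5) gives $f(\theta_{t+1})\le f(\theta_t)-\frac\eta2\|g\|_2^2$. By convexity, for every $u\in\mathbb R^d$,

$$
f(\theta_{t+1})-f(u)\le\langle g,\theta_t-u\rangle-\frac\eta2\|g\|_2^2=\frac{\|\theta_t-u\|_2^2-\|\theta_{t+1}-u\|_2^2}{2\eta}.
$$

The loss is nonincreasing, so summing over $t<T$ yields

$$
f(\theta_T)\le f(u)+\frac{\|u\|_2^2}{2\eta T}. \tag{6}
$$

*First bound.* Let $U$ be uniform on $(0,d)$, let $K=\lceil U\rceil$, and let $m_k=\mathbb E[\log U\mid K=k]$. Then

$$
m_{k+1}-m_k=\int_{k-1}^k\log(1+1/x)\,dx\ge\log(1+1/k),
$$

so $|\log i-\log j|\le|m_i-m_j|$ for all $i,j$. Hence $\operatorname{Var}(\log K)\le\operatorname{Var}(m_K)\le\operatorname{Var}(\log U)=1$. Apply (6) with $u_k=\mathbb E\log K-\log k$, for which $f(u)=0$ and $\|u\|_2^2\le d$.

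*Second bound.* Let $M=\lceil\tau\rceil\le\min\{2\tau,d\}$ and $\ell=\log(d/M)$, so that $0\le\ell\le\log(d/\tau)$. Take $u_k=\log(d/k)$ for $k\le M$ and $u_k=0$ otherwise. Then $\sum_ke^{u_k}\le dH$, and comparison with integrals gives

$$
f(u)\le\sum_{M<k\le d}\frac{\log(d/k)}{kH}\le\frac{\ell^2}{2\log d},
\qquad
\|u\|_2^2\le\int_0^M\log^2\frac dx\,dx=M(\ell^2+2\ell+2).
$$

Since $\eta T=\tau\log d$, inequality (6) gives

$$
f(\theta_T)\le\frac{\frac32\ell^2+2\ell+2}{\log d}\le\frac{2(1+\log(d/\tau))^2}{\log d}.\qquad∎
$$
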